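# A Single Induction for the Discounted Regret of Bias-Corrected Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped Adam with its original bias correction is known to have discounted regret of order $1/\sqrt{1-\beta_1}$ after an initial transient, both pointwise and on average. Existing proofs split the regret into a quadratic part and a movement part, and then need a separate argument for the nonmonotone coefficients of the quadratic part. We give a short, self-contained proof without this split. One induction bounds the regret at every round and for every cost sequence, with bias correction appearing as an explicit, geometrically decaying term. Evaluating this bound gives the pointwise guarantee, and averaging it gives the cumulative one. This recovers the main theorem of Anonymous (2026) with its stated constants, thresholds and parameter range.

## 1 Introduction

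Adam (Kingma & Ba, 2015) is a standard optimizer for training neural networks. It keeps moving averages of the gradients and of their squares, and rescales both to compensate for their zero initialization. This rescaling, called bias correction, is routine in implementations but often omitted from the theory.

The discounted-to-nonconvex conversion (Cutkosky et al., 2023; Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024) reduces the convergence of such an optimizer to the discounted regret of the online learner that chooses its increments. Within this framework, Anonymous (2026, Theorem 7.1) proves pointwise and cumulative regret bounds for clipped Adam with bias correction.

That proof has several stages. It sorts the rounds by a growth condition and treats one class by geometric packing. For the other class, it shows by calculus that a coefficient sequence has a single valley, and then controls an Abel-summation remainder in two ways, one for each guarantee. Pang (2026) obtains the pointwise guarantee through a different decomposition, but also estimates two sums separately. We ask whether any decomposition is needed.

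We show that none is. A scalar inequality charges each round to the increment of one discounted norm of the costs. We choose this norm to forget at rate $\sqrt{\beta_1}$, whereas the regret forgets at rate $\beta_1$. The spare factor $\sqrt{\beta_1}$ pays for bias correction round by round, so an ordinary induction closes. The argument uses no external regret bound.

## 2 Related Work

**Adam through online learning.** Ahn et al. (2024) identify Adam with follow-the-regularized-leader (FTRL). Ahn & Cutkosky (2024) derive optimal nonconvex rates for its clipped form when $\beta_2=\beta_1^2$, and Nguyen (2025) and Xie et al. (2026) allow more general parameters. These works leave out bias correction. Liu (2026) keeps it and removes clipping, obtaining a slower nonconvex rate.

Besides Anonymous (2026), the closest work is Pang (2026). It proves the pointwise bound with smaller numerical constants than Anonymous (2026), and also covers heavy-tailed noise. Each cost vector is divided into a truncated part and an excess. The excess telescopes, while the truncated part requires a separate proposition on the bias-corrected quadratic sum, valid after a threshold. Our proof needs neither the truncation nor that proposition. Because our estimate also holds during the transient, it yields the cumulative bound as well.

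**Adaptive FTRL and the ideas we borrow.** Tracking the optimal regularized objective is the classical FTRL argument (Orabona, 2019); see Weibel et al. (2025) for a potential-based presentation. Telescoping the square root of a running sum is familiar from Auer et al. (2002). Orabona & Pál (2018) use a bounded domain to handle step sizes that lag one round behind the costs, through a case analysis that Nguyen (2025) and Anonymous (2026) adapt. Our inequality (7) serves the same purpose without cases. Lemma 4.1(i) is the step-size monotonicity of Anonymous (2026, Proposition 4.3) and Pang (2026), and our proof of it condenses that of the former.

## 3 Background and Preliminaries

**Discounted regret.** Let $\mathcal D$ be the closed Euclidean ball of radius $D$ about the origin of $\mathbb R^d$. Fix $0<\beta_1\le\beta_2<1$, and write
$$\beta:=\beta_1,\qquad \delta:=1-\beta,\qquad r:=\frac{1-\beta_2}{\delta}\in(0,1].$$
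In round $t$ the learner plays $\mathbf z_t\in\mathcal D$ and then sees a cost vector $\mathbf v_t$. Its discounted regret against $\mathbf u\in\mathcal D$ is
$$\mathrm{Regret}^{[\beta]}_t(\mathbf u):=\sum_{s=1}^t\beta^{t-s}\langle \mathbf v_s,\mathbf z_s-\mathbf u\rangle .$$

**Assumption 3.1.** Every cost vector satisfies $\|\mathbb E\mathbf v_t\|\le G$ and $\mathbb E\|\mathbf v_t-\mathbb E\mathbf v_t\|^2\le\sigma^2$.

We use only the consequence $\mathbb E\|\mathbf v_t\|^2\le L^2$, where $L:=G+\sigma$.

### 3.1 The clipped, bias-corrected learner

Bias correction divides each discounted sum by its total weight. For $t\ge1$, set
$$A_t:=\sum_{j=0}^{t-1}\beta^j,\qquad B_t:=\sum_{j=0}^{t-1}\beta_2^j,\qquad \mathbf m_t:=\sum_{s=1}^t\beta^{t-s}\mathbf v_s,\qquad b_{t+1}:=\frac1{B_t}\sum_{s=1}^t\beta_2^{t-s}\|\mathbf v_s\|^2 .$$
Given $\eta,\epsilon>0$, the learner plays $\mathbf z_1=\mathbf 0$ and
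$$\mathbf z_{t+1}=\mathrm{clip}_D\Big(-\frac{\mathbf m_t}{\lambda_t}\Big),\qquad \lambda_t:=\frac{A_t\big(\sqrt{b_{t+1}}+\epsilon\big)}{\eta},\tag{1}$$
where $\mathrm{clip}_D$ is Euclidean projection onto $\mathcal D$. We put $A_0=B_0=b_1=\lambda_0=0$ and call $\lambda_t$ the regularization weight.

This is the learner of Anonymous (2026), whose effective step size is $\alpha_{t+1}=\beta^t/\lambda_t$. The convention made there for $\alpha_1$ does not affect the iterates.

## 4 Two Challenges and the Regularization Weight

### 4.1 What the proof must handle

**Challenge 1: the initial transient.** The factor $A_t$ starts at $1$ and only gradually approaches $1/\delta$. Early rounds are therefore regularized less than late ones.

**Challenge 2: the one-round lag.** The action $\mathbf z_t$ is computed from $\lambda_{t-1}$, before $\mathbf v_t$ is seen. The new cost may be much larger than all earlier ones.

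We measure both effects with the following quantities, defined for $t\ge0$:
$$S_t:=\Big(\sum_{s=1}^t\beta^{t-s}\|\mathbf v_s\|^2\Big)^{1/2},\qquad c_t:=\eta\sqrt{\frac{\delta+\beta^{t-1}}{r\beta}} .$$
Directly from these definitions, for $t\ge1$,
$$S_t^2=\beta S_{t-1}^2+\|\mathbf v_t\|^2,\qquad \sqrt\beta\,c_{t-1}\le c_t.\tag{2}$$

### 4.2 Lower bounds on the weight (resolving Challenge 1)

**Lemma 4.1 (Weight bounds).** *For every cost sequence:*

*(i) $\lambda_t\ge\beta\lambda_{t-1}$ for all $t\ge1$;*

*(ii) $\sqrt\beta\,c_{t+1}\lambda_t\ge S_t$ for all $t\ge0$.*

Appendix A contains the proof. The transient enters through the elementary estimate $1/A_t\le\delta+\beta^t$, which explains the form of $c_t$.

## 5 Pathwise Regret Bound (Resolving Challenge 2)

**Proposition 5.1 (Regret at every round).** *For every cost sequence, every $t\ge0$ and every $\mathbf u\in\mathcal D$, the learner (1) satisfies*
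$$\mathrm{Regret}^{[\beta]}_t(\mathbf u)\le\frac{\lambda_t}{2}\|\mathbf u\|^2+(2D+c_t)S_t.\tag{3}$$

**Proof sketch.** We induct on $t$, writing $S_t=y+w$ with $y=\sqrt\beta S_{t-1}$. By (2), the earlier rounds contribute at most $(2D+c_t)y$. The new cost satisfies $\|\mathbf v_t\|\le w+\sqrt{2wy}$. The diameter of $\mathcal D$ controls the first summand and the regularizer controls the second, for a total of $(2D+c_t)w$. Appendix B gives the complete proof.

## 6 Final Discounted Regret Bounds

The constants and thresholds of Anonymous (2026) are, in our notation,
$$C_{\mathrm H}:=\frac{\sqrt{6\beta_2}}{r\beta},\qquad C_M^{\mathrm{clip}}:=\frac{2(3+\sqrt2)}{\sqrt{1-\beta^2}},\qquad T_0:=2+\left\lceil\frac{\log(1/\delta)}{\log(\sqrt{\beta_2}/\beta)}\right\rceil,\qquad T_1:=\left\lceil\frac{\beta(T_0-2)}{\delta}\right\rceil .$$
The following is Theorem 7.1 of that paper, with $\beta_1=\beta_2$ also allowed. The comparators may depend on the whole cost sequence.

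**Theorem 6.1 (Discounted regret of clipped, bias-corrected Adam).** *Suppose that Assumption 3.1 holds, $0<\beta_1\le\beta_2<1$ and $\eta,\epsilon>0$. For any comparators $\mathbf u_t\in\mathcal D$, the learner (1) has the following guarantees.*

**Part I (Pointwise).** *If $T\ge T_0$, then*
$$\boxed{\mathbb E\big[\mathrm{Regret}^{[\beta]}_T(\mathbf u_T)\big]\le\frac{D^2(L+\epsilon)}{2\eta\delta}+C_{\mathrm H}\eta L+C_M^{\mathrm{clip}}DL.}$$

**Part II (Cumulative).** *If $T\ge\max(T_0,T_1)$, then*
$$\boxed{\frac1T\sum_{t=1}^T\mathbb E\big[\mathrm{Regret}^{[\beta]}_t(\mathbf u_t)\big]\le\frac{D^2(L+\epsilon)}{2\eta\delta}+2C_{\mathrm H}\eta L+C_M^{\mathrm{clip}}DL.}$$

*For fixed $r$ and $\eta=D\sqrt{(L+\epsilon)/(4C_{\mathrm H}\delta L)}$, both left-hand sides are at most $O_r\big(D(L+\epsilon)/\sqrt{1-\beta_1}\big)$.*

*Proof.* Jensen's inequality gives $\mathbb E\lambda_t\le(L+\epsilon)/(\eta\delta)$ and $\mathbb ES_t\le L/\sqrt\delta$. So (3) implies, for every $t\ge1$,
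$$\mathbb E\big[\mathrm{Regret}^{[\beta]}_t(\mathbf u_t)\big]\le\frac{D^2(L+\epsilon)}{2\eta\delta}+\frac{\theta_t\,\eta L}{\sqrt{r\beta}}+\frac{2DL}{\sqrt\delta},\qquad \theta_t:=\sqrt{1+\frac{\beta^{t-1}}{\delta}}.\tag{4}$$
We have $C_M^{\mathrm{clip}}\ge2/\sqrt\delta$ because $1-\beta^2\le2\delta$. We also have $C_{\mathrm H}\ge\sqrt{6/(r\beta)}$ because $\beta_2\ge\beta$ and $r\le1$. It therefore suffices to bound $\theta_T$, or the average of $\theta_1,\dots,\theta_T$, by $\sqrt6$.

*Part I.* The definition of $T_0$ gives $\beta^{T_0-2}\le(\beta/\sqrt{\beta_2})^{T_0-2}\le\delta$. Hence $\theta_T\le\sqrt2$ for $T\ge T_0$.

*Part II.* By Bernoulli's inequality, $\delta\ge\beta^{T_0-2}\ge1-(T_0-2)\delta$, so $(T_0-2)\delta\ge\beta$. Thus $T\ge T_1\ge1$ implies $T\delta^2\ge\max(\beta^2,\delta^2)\ge1/4$. By concavity,
$$\frac1T\sum_{t=1}^T\theta_t\le\sqrt{1+\frac1{T\delta^2}}\le\sqrt5 .$$

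*Tuning.* With the stated $\eta$, the first two terms in either box total at most $2\sqrt{C_{\mathrm H}}\,D(L+\epsilon)/\sqrt\delta$, and the third is $O(DL/\sqrt\delta)$. For $\beta\ge1/2$ we have $C_{\mathrm H}\le2\sqrt6/r$, which gives the claim. For $\beta<1/2$, the definition of regret already bounds its expectation by $2DL/\delta\le2\sqrt2\,DL/\sqrt\delta$. ∎

## 7 Discussion

Both guarantees follow from the single estimate (4), and the shape of the bias-correction coefficients never has to be determined. The proof also gives somewhat more than the theorem states. In both parts the coefficient of $\eta L$ can be taken to be $\sqrt{5/(r\beta)}$, so its dependence on $r$ improves from $1/r$ to $1/\sqrt r$.

**Limitations.** The argument relies on clipping and on $\beta_1\le\beta_2$, as does the theorem it reproves. We do not claim that $\theta_t$, $T_0$ or $T_1$ is optimal. Some threshold is necessary, however. Anonymous (2026) asks whether the thresholds can be removed, and the example in Appendix C shows that neither part of the theorem holds for all $T\ge1$. That example plays no role in the proof.

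## AI Use Statement

This paper, including its proofs, was written by an AI model.

## A Proof of Lemma 4.1 (Weight Bounds)

(i) Let $p:=1-1/A_t=\beta A_{t-1}/A_t\in[0,1)$. Since $B_tb_{t+1}=(B_t-1)b_t+\|\mathbf v_t\|^2$ and $B_t\ge A_t$, we have $b_{t+1}\ge pb_t\ge p^2b_t$. Therefore
$$\eta\lambda_t\ge A_t\,p\,\big(\sqrt{b_t}+\epsilon\big)=\eta\beta\lambda_{t-1}.$$

(ii) Both sides vanish at $t=0$. For $t\ge1$, the identity $\delta A_t=1-\beta^t$ and the bound $A_t\ge1$ give $(\delta+\beta^t)A_t\ge1$. Also $A_t\ge(1-\beta_2^t)/\delta=rB_t$. Dropping $\epsilon$ from $\lambda_t$, we obtain
$$\beta c_{t+1}^2\lambda_t^2\ \ge\ (\delta+\beta^t)A_t\cdot\frac{A_t}{r}\,b_{t+1}\ \ge\ B_tb_{t+1}\ \ge\ S_t^2,$$
where the last step uses $\beta_2\ge\beta$. ∎

## B Proof of Proposition 5.1 (Regret at Every Round)

Let $\Phi_t(\mathbf u):=\mathrm{Regret}^{[\beta]}_t(\mathbf u)-\frac{\lambda_t}{2}\|\mathbf u\|^2$. For $t\ge1$, this equals $-\frac{\lambda_t}2\|\mathbf u+\mathbf m_t/\lambda_t\|^2$ plus a term independent of $\mathbf u$. Since $\mathbf z_{t+1}$ is the projection of $-\mathbf m_t/\lambda_t$ onto $\mathcal D$, the Pythagorean inequality gives
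$$\Phi_t(\mathbf u)\le\Phi_t(\mathbf z_{t+1})-\frac{\lambda_t}{2}\|\mathbf u-\mathbf z_{t+1}\|^2\qquad(\mathbf u\in\mathcal D).\tag{5}$$
This also holds at $t=0$, where every term is zero.

We prove by induction that $\Phi_t\le(2D+c_t)S_t$ on $\mathcal D$. At $t=0$ both sides vanish. For $t\ge1$ and $\mathbf u\in\mathcal D$, put
$$x:=\|\mathbf u-\mathbf z_t\|\le2D,\qquad y:=\sqrt\beta\,S_{t-1},\qquad w:=S_t-y\ge0 .$$
Lemma 4.1(i), followed by (5) at time $t-1$, gives
$$\Phi_t(\mathbf u)\le\beta\Phi_{t-1}(\mathbf u)+\langle\mathbf v_t,\mathbf z_t-\mathbf u\rangle\le\beta\Phi_{t-1}(\mathbf z_t)-\frac{\beta\lambda_{t-1}}2x^2+\|\mathbf v_t\|x.\tag{6}$$
By (2), $\|\mathbf v_t\|^2=w^2+2wy$. Subadditivity of the square root and the AM–GM inequality yield
$$\|\mathbf v_t\|x\le wx+x\sqrt{2wy}\le(2D+c_t)w+\frac{y}{2c_t}x^2.\tag{7}$$
Lemma 4.1(ii) at time $t-1$ says that $y/c_t\le\beta\lambda_{t-1}$. So when (7) is substituted into (6), the $x^2$ terms have a nonpositive sum. The induction hypothesis and (2) now give
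$$\Phi_t(\mathbf u)\le\sqrt\beta\,(2D+c_{t-1})\,y+(2D+c_t)w\le(2D+c_t)(y+w)=(2D+c_t)S_t .\qquad∎$$

## C Why Some Threshold Is Necessary

Take $d=D=G=\epsilon=1$, $\sigma=0$, costs $v_t=(-1)^{t-1}$ and comparator $0$. Fix $r$, let $\delta\to0$, and use the tuned learning rate $\eta=\Theta_r(\delta^{-1/2})$ of Theorem 6.1.

For $t\ge1$ we have $b_{t+1}=1$, $\lambda_t\le2t/\eta$ and $m_t=(-1)^{t-1}\big(1-(-\beta)^t\big)/(1+\beta)$. Every loss $v_{t+1}z_{t+1}$ is therefore nonnegative, and for odd $t$ it is at least $\min\big(1,\eta/(4t)\big)$.

If $1/(4\delta)\le T\le1/(2\delta)$, all discount factors $\beta^{T-s}$ are at least $1/2$. Hence
$$\mathrm{Regret}^{[\beta]}_T(0)\ge\frac\eta8\sum_{\substack{\eta/4\le t<T\\ t\text{ odd}}}\frac1t=\Omega_r\Big(\frac{\log(1/\delta)}{\sqrt\delta}\Big).$$
The earlier regrets are nonnegative, so the average up to $T=\lfloor1/(2\delta)\rfloor$ obeys a lower bound of the same order. For small $\delta$, both quantities exceed the $O_r(\delta^{-1/2})$ right-hand sides in Theorem 6.1. ∎
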